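\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\SBsection}[1]{\vspace{.2cm}\begin{center}\textsc{#1}\end{center}}
\newcommand{\SBsubsection}[1]{\begin{center}\textit{#1}\end{center}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\begin{center}
{\LARGE Phylogenetic mixtures on a single tree can mimic any topology,
at a cost set by rearrangement distance\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Keywords: Phylogenetics; Mixture Model; Model Identifiability;
Kimura Model; Agreement Forest

\SBsection{Abstract}

Sites that evolve on one tree under several sets of branch lengths can have
exactly the pattern distribution of an unmixed process on another tree.
Matsen and Steel discovered this for two-state data on four taxa, and the
known extensions concern trees that are one nearest neighbor interchange
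apart. We show that it happens for every pair of binary trees, under both the
two-state symmetric model and the four-state Kimura three-parameter model. We
also determine the logarithm of the number of mixture classes required, up to
an absolute constant factor. Suppose that the model has $\kappa$ states, that
the trees are $k$ tree bisection and reconnection moves apart, and that each
has $m$ splits which the other lacks. Then the least number of classes lies
between $\max\{\kappa^{k/44},m/384\}$ and $41m^3\kappa^k$. Its largest value
on $n$ taxa is $\kappa^{n/2}$, up to a polynomial factor. In biological
terms, a small number of site classes can exactly imitate only a few
misplaced clades, but a polynomial number can carry one clade across the
whole tree.

\newpage

Different parts of an alignment rarely evolve in the same way, even when they
share a history. The usual description of this is a mixture on a tree. Each
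site belongs to one of several classes, each class has its own edge
parameters, and the distribution of site patterns is a weighted average over
the classes. Such a mixture \emph{mimics} a second tree if its distribution is
also that of an unmixed process on the second tree. The wrong tree then fits
perfectly, however long the sequences are.

It has long been known that mixtures on different trees can coincide with
\emph{each other} (Steel et al., 1994; \v{S}tefankovi\v{c} and Vigoda, 2007).
Matsen and Steel (2007) proved that a mixture can coincide with an unmixed
tree. Under the two-state symmetric (CFN) model they characterized the
two-class mixtures on the quartet $12|34$ that mimic $13|24$. They named the
effect mixed branch repulsion, and asked whether it occurs exactly for any
nontrivial four-state model.

Later work has mostly set limits on the effect. Matsen et al.\ (2008) showed
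that two CFN classes can alter a tree by at most one nearest neighbor
interchange (NNI). They also described the polytope of all mixtures, and found
the quartets that a mixture on the star tree can mimic. Allman et al.\ (2012)
proved that on $\kappa$ states at least $\kappa$ classes are needed, and
extended quartet examples to larger trees that are one NNI apart. They raised
the possibility that more classes could mimic more distant trees. Theorems on
generic identifiability (Rhodes and Sullivant, 2012; Kagy and Sullivant, 2025)
do not decide this, because they allow an exceptional set of parameters.

This paper settles which topologies can be mimicked, and estimates the number
of classes needed for every pair of trees. We treat the CFN model
($\kappa=2$) and the Kimura three-parameter, or K3P, model ($\kappa=4$). Let
$T$ and $S$ be distinct binary trees on the same $n$ taxa. Let $k$ be their
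tree bisection and reconnection (TBR) distance. Let $m$ be the number of
splits of $S$ that are not in $T$, which is half of the Robinson--Foulds
distance. Write $r(T,S)$ for the least number of classes in a mixture on $T$
that mimics $S$. Our main result is that this number is always finite, and
that
\begin{equation}\label{eq:main}
 \max\left\{\kappa^{k/44},\ \frac{m}{384}\right\}
 \ \le\ r(T,S)\ \le\ 41\,m^3\kappa^k
\end{equation}
(Propositions~\ref{prop:upper}, \ref{prop:exp} and \ref{prop:lin} of the
Appendix). Therefore
\[
 \log r(T,S)=\Theta(k+\log m),
\]
with constants that depend neither on the trees nor on the number of taxa.

The upper bound holds on an open set of parameters for $S$, so it gives
\emph{strong} mimicking in the terminology of Allman et al.\ (2012). The edges
that $S$ shares with $T$, including the pendant edges, may have any positive
parameters. The other $m$ edges need only be short enough. Every substitution
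rate on every edge of every class in the mixture is positive and finite.

The two distances in (\ref{eq:main}) play different roles. The number of
rearrangements has an exponential cost, so that $r$ classes can only mimic
trees within $44\log_\kappa r$ TBR moves of the true tree. This restriction
holds for the general Markov model on any number of states as well. The length
of a rearrangement has only a polynomial cost. For example, moving a taxon
from one end of a caterpillar tree to the other changes every nontrivial
split. The resulting tree can be mimicked with $O(n^3)$ classes, and needs at
least a linear number.

Several features of the result are best possible. For every $k$ there are
trees at TBR distance $k$ with $r(T,S)=\kappa^k$ exactly, so the base of the
exponential in the upper bound cannot be reduced. In particular four classes
suffice for a K3P quartet, which meets the lower bound of Allman et al.\
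(2012). For the worst pair of trees on $n$ taxa we obtain the exact
exponential rate:
\begin{equation}\label{eq:worst}
 \kappa^{\lfloor n/2\rfloor-1}\ \le\ \max_{T,S}r(T,S)\ \le\
 9\,n^3\kappa^{\lfloor n/2\rfloor}
\end{equation}
(Proposition~\ref{prop:sharp}). Finally, the false edges of $S$ do have to be
short. If their rates are bounded away from zero, then the number of classes
must grow exponentially with $m$ (Proposition~\ref{prop:lin}).

The K3P case answers the four-state question of Matsen and Steel. As is usual
for group-based models, the three K3P rates are chosen separately on each
edge. Some freedom of this kind is needed. Suppose that the classes and the
mimicked tree all used one K3P rate matrix with two distinct nonzero
eigenvalues $-\beta_1$ and $-\beta_2$. For any two taxa, the average of
$e^{-\beta_j d}$ over the classes would equal $e^{-\beta_j d_S}$ for $j=1,2$,
where $d$ and $d_S$ are the distances in a class and in $S$. Jensen's
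inequality would then force $d=d_S$ in every class, and hence $T=S$. If the
nonzero eigenvalues are all equal we have the Jukes--Cantor model, whose
mixtures determine the topology (\v{S}tefankovi\v{c} and Vigoda, 2007).

The construction has two parts. An agreement forest for the two trees is used
to write the distribution on $S$ as a sum of $\kappa^k$ expressions that
factor along $T$. These expressions are not probability distributions. We then
show that small terms of this kind can be absorbed into a true mixture, at a
polynomial cost for each. The exponential lower bound comes from the ranks of
flattenings, which is also the method of Allman et al.\ (2012). Ranks cannot
see how far a subtree has moved, so the bounds in terms of $m$ need a
different argument. It uses the fact that the moved subtree lies on opposite
sides, in the two trees, of each edge that it has passed.

Some questions remain open. We have not optimized the constants, and for small
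trees (\ref{eq:main}) is far from exact. For a single TBR move the true growth
in $m$ lies between linear and cubic, and we do not know where. It would also
be useful to know how the number of classes changes when the two distributions
need only agree to within sampling error.

\SBsection{References}

{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Allen, B. L., and M. Steel. 2001. Subtree transfer operations and their
induced metrics on evolutionary trees. Ann. Comb. 5:1--15.
\item Allman, E. S., J. A. Rhodes, and S. Sullivant. 2012. When do
phylogenetic mixture models mimic other phylogenetic models? Syst. Biol.
61:1049--1059.
\item Casanellas, M., and J. Fern\'andez-S\'anchez. 2011. Relevant
phylogenetic invariants of evolutionary models. J. Math. Pures Appl.
96:207--229.
\item Deen, E., L. van Iersel, R. Janssen, M. Jones, Y. Murakami, and N. Zeh.
2022. A near-linear kernel for two-parsimony distance. arXiv:2211.00378.
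\item Evans, S. N., and T. P. Speed. 1993. Invariants of some probability
models used in phylogenetic inference. Ann. Statist. 21:355--377.
\item Fischer, M., and S. Kelk. 2016. On the maximum parsimony distance
between phylogenetic trees. Ann. Comb. 20:87--113.
\item Hendy, M. D., and D. Penny. 1989. A framework for the quantitative study
of evolutionary trees. Syst. Zool. 38:297--309.
\item Jones, M., S. Kelk, and L. Stougie. 2020. Maximum parsimony distance on
phylogenetic trees: a linear kernel and constant factor approximation
algorithm. arXiv:2004.02298.
\item Kagy, B., and S. Sullivant. 2025. Identifiability of large phylogenetic
mixtures for many phylogenetic model structures. arXiv:2508.05832.
\item Matsen, F. A., E. Mossel, and M. Steel. 2008. Mixed-up trees: the
structure of phylogenetic mixtures. Bull. Math. Biol. 70:1115--1139.
\item Matsen, F. A., and M. Steel. 2007. Phylogenetic mixtures on a single
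tree can mimic a tree of another topology. Syst. Biol. 56:767--775.
\item Rhodes, J. A., and S. Sullivant. 2012. Identifiability of large
phylogenetic mixture models. Bull. Math. Biol. 74:212--231.
\item Snyman, J., C. Fox, and D. Bryant. 2021. Parsimony and the rank of a
flattening matrix. arXiv:2111.14961.
\item Steel, M. A. 1993. Distributions on bicoloured binary trees arising from
the principle of parsimony. Discrete Appl. Math. 41:245--261.
\item Steel, M. A., L. A. Sz\'ekely, and M. D. Hendy. 1994. Reconstructing
trees when sequence sites evolve at variable rates. J. Comput. Biol.
1:153--163.
\item \v{S}tefankovi\v{c}, D., and E. Vigoda. 2007. Phylogeny of mixture
models: robustness of maximum likelihood and non-identifiable distributions.
J. Comput. Biol. 14:156--189.
\end{list}}

\newpage
\SBsection{Appendix}

We now state the results precisely and prove them. After fixing notation we
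construct the mixtures, then prove the lower bounds, and then give the
extremal examples. An auxiliary lemma on parsimony scores is proved last.

Throughout, $T$ and $S$ are distinct unrooted binary trees on a set $X$ of
$n\ge4$ taxa. An edge of either tree is \emph{shared} if its split belongs to
both trees, and \emph{discordant} otherwise. We identify shared edges that
have the same split. Each tree has $m\ge1$ discordant edges, and the TBR
distance is $k\ge1$.

\SBsubsection{Fourier coordinates and agreement forests}

The states form the group $G=\mathbb Z_2$ for CFN and $G=\mathbb Z_2^2$ for
K3P. Put $\kappa=|G|$, and write $h\cdot y$ for the dot product modulo two.
The root state is uniform. An edge carries finite rates $\lambda(h)\ge0$ for
$h\in G\setminus\{0\}$, where $\lambda(h)$ is the expected number of
substitutions $x\mapsto x+h$ along it. Its length is the sum of its rates. Its
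\emph{fidelity} is the function
\[
 \theta(y)=\exp\Big(-2\sum_{h:\,h\cdot y=1}\lambda(h)\Big)
 =\sum_{h\in G}\mu(h)(-1)^{h\cdot y},\qquad y\in G,
\]
where $\mu$ is the distribution of the net change along the edge. Multiplying
fidelities adds rates.

An edge, or its fidelity, is \emph{positive} if all of its rates are positive.
It is \emph{irreducible} if $\theta(y)<1$ for all $y\ne0$, or equivalently if
its transition matrix has no zero entry. Positive edges are irreducible, and
for CFN both words mean that the length is positive. The rates are related to
$(\log\theta(y))_{y\neq0}$ by an invertible linear map. Hence the positive
multiples of positive fidelities form an open set $K\subset\mathbb R^G$.

A \emph{flow} is a vector $g\in G^X$ whose entries sum to zero. For an edge
$e$, let $y_e(g)$ be the sum of $g$ over either side of its split. The Fourier
transform of the site pattern distribution vanishes off the flows, and on the
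flows it is
\begin{equation}\label{eq:fourier}
 q=\prod_e\theta_e(y_e)
\end{equation}
(Hendy and Penny, 1989; Evans and Speed, 1993). The transform is linear and
invertible. A \emph{class} is a function of the form (\ref{eq:fourier}) on
$T$, with zero rates allowed. We define $r(T,S)$ as the least $r$ such that a
convex combination of $r$ classes equals the function (\ref{eq:fourier}) of
some process on $S$ with irreducible edges.

For $Y\subseteq X$, let $T[Y]$ be the subtree spanned by $Y$, and let $T|Y$ be
the result of suppressing its vertices of degree two. Sets of taxa are
\emph{disjoint in $T$} if they span vertex-disjoint subtrees. Two sets are
disjoint in $T$ exactly when an edge separates them. Consequently:
\begin{quote}
$(*)$ If $T|Y=S|Y$, then subsets of $Y$ are disjoint in $T$ if and only if
they are disjoint in $S$.
\end{quote}
An \emph{agreement forest} is a partition of $X$ into blocks that are disjoint
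in both trees, with $T|Y=S|Y$ for each block $Y$. The least number of blocks
in an agreement forest is $k+1$ (Allen and Steel, 2001).

Call a connected component of the discordant edges of $T$ a \emph{cluster}. A
cluster of $j$ edges is adjacent to $j+3$ shared edges. Contracting the
discordant edges of $T$, or those of $S$, gives the same consensus tree, in
which this cluster becomes a vertex of degree $j+3$. For each cluster, delete
$j$ of these adjacent edges. This divides $X$ into at most $m+1$ blocks that
are disjoint in both trees. The consensus tree restricted to a block is
binary, so $T$ and $S$ agree on the block. Thus
\begin{equation}\label{eq:km}
 k\le m.
\end{equation}

We will also use the classical packing and covering property of subtrees.

\begin{lem}\label{lem:pack}
Consider a family of subtrees of a binary tree on $X$, each spanned by at
least two taxa. If no $\nu+1$ of them are pairwise vertex-disjoint, then some
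set of at most $\nu$ internal vertices meets them all. Deleting this set
leaves at most $2\nu+1$ components.
\end{lem}

\begin{proof}
Root the tree at an internal vertex. Choose a member of the family whose top
vertex $v$ is deepest. Then $v$ is internal, and every member that meets the
chosen one contains $v$. Record $v$, discard the members containing it, and
repeat. The chosen members are disjoint, so at most $\nu$ vertices are
recorded. Deleting a vertex adds at most two components.
\end{proof}

\SBsubsection{Mixtures mimicking an arbitrary topology}

For a set $J$ of edges and vectors $\xi_e\in\mathbb R^G$, define a function on
flows by
\[
 P(\xi)=\prod_{e\in J}\xi_e(y_e).
\]
We call it a \emph{unit product on $J$} if every entry of every $\xi_e$ lies
in $[-1,1]$. Unit products on $J$ are closed under multiplication, and under
scaling by numbers in $[-1,1]$. They are also unit products on any larger set
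of edges.

The first lemma removes negative signs. It combines polynomial interpolation,
a standard device in algebraic complexity, with linearity in the parameters of
one edge, which was used for mixtures by \v{S}tefankovi\v{c} and Vigoda (2007)
and Matsen et al.\ (2008).

\begin{lem}\label{lem:absorb}
Let $J$ be a set of $N\ge1$ edges with positive fidelities $\alpha_e$. There
is a $\delta>0$ with the following property. For every unit product $Z$ on $J$
and every $c$ with $|c|\le\delta$, the function $P(\alpha)(1+cZ)$ is a
positive linear combination of at most $(N+1)^2$ products of positive
fidelities on $J$.
\end{lem}

\begin{proof}
Number the edges $1,\dots,N$. The function $P(\alpha)Z$ is a unit product
$P(\xi)$. Choose $\rho>0$, depending only on $\alpha$, such that
$\alpha_i+v\in K$ for all $i$ whenever $\|v\|_\infty\le N\rho$. Put
$\beta^j=\alpha+j\rho\xi$ for $j=0,\dots,N$. The polynomial
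$t\mapsto P(\alpha+t\xi)$ has degree at most $N$, and its coefficient of $t^N$
is $P(\xi)$. Taking the $N$th finite difference gives
\begin{equation}\label{eq:diff}
 P(\xi)=\frac{1}{N!\,\rho^N}\sum_{j=0}^N(-1)^{N-j}\binom Nj P(\beta^j).
\end{equation}
For any $\beta$, the vector $\alpha_i$ is the average of $\beta_i$ and
$2\alpha_i-\beta_i$. Using this on one edge after another gives
\begin{equation}\label{eq:stair}
 P(\alpha)=2^{-N}P(\beta)+\sum_{i=1}^N2^{-i}
 P(\beta_1,\dots,\beta_{i-1},2\alpha_i-\beta_i,\alpha_{i+1},\dots,\alpha_N).
\end{equation}
When $\beta=\beta^j$, all the vectors on the right lie in $K$. Average
(\ref{eq:stair}) over $\beta^0,\dots,\beta^N$ and add $c$ times
(\ref{eq:diff}). This expresses $P(\alpha)(1+cZ)$ with $(N+1)^2$ terms. The
coefficient of $P(\beta^j)$ is
\[
 \frac{2^{-N}}{N+1}+\frac{c\,(-1)^{N-j}}{N!\,\rho^N}\binom Nj,
\]
which is positive for small $|c|$, uniformly in $Z$. The other coefficients
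are positive as well. Rescaling each vector in $K$ to a fidelity completes the
proof.
\end{proof}

The second lemma transfers products from $S$ to $T$.

\begin{lem}\label{lem:transfer}
There are a set $J$ of edges of $T$, an integer $L$ and a constant $C$ such
that every unit product on the discordant edges of $S$ is $C$ times a sum of
$L$ unit products on $J$. One may take either
\begin{enumerate}
\item[(i)] $|J|\le2m$ and $L=\kappa^k$, or
\item[(ii)] $|J|=n$ and $L\le\kappa^{\lfloor n/2\rfloor}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $X_0,\dots,X_k$ be an agreement forest. Enlarge the subtrees $T[X_j]$
to disjoint subtrees that cover all vertices of $T$, and let $F$ be the set of
the $k$ edges joining them. The \emph{block sum} $\sum_{a\in X_j}g_a$ equals
the sum of $y_f(g)$ over the edges $f\in F$ that leave the $j$th subtree. So
all block sums are constant on each of the $\kappa^k$ level sets of
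$(y_f)_{f\in F}$.

Let $e$ be a discordant edge of $S$. If $e$ lies in no $S[X_j]$, then it
divides no block, and $y_e$ is a sum of block sums. Otherwise it divides
exactly one block $X_j$. Since $S|X_j=T|X_j$, some edge $f(e)$ of $T[X_j]$
divides $X_j$ in the same way, and $f(e)$ divides no other block. In that case
$y_e+y_{f(e)}$ is a sum of block sums. On a given level set, therefore, a
factor $\xi_e(y_e)$ either is constant or equals $\xi_e(y_{f(e)}+h)$ for a
constant $h\in G$.

Let $J$ consist of $F$ and the edges $f(e)$, so that $|J|\le k+m\le2m$ by
(\ref{eq:km}). The indicator function of a level set is a unit product on $F$.
Multiplying it by the given product therefore yields a unit product on $J$.
Summing over the level sets proves the claim with $C=1$.

(ii) At most $\lfloor n/2\rfloor$ paths between distinct taxa can be disjoint.
By Lemma~\ref{lem:pack} there is a set $W$ of at most $\lfloor n/2\rfloor$
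internal vertices such that each component of $S-W$ contains at most one
taxon. Put $\xi_e=1$ on the shared edges, and write
$\xi_e(y)=\sum_h\mu_e(h)(-1)^{h\cdot y}$, where $|\mu_e(h)|\le1$. For a flow
$g$,
\[
 \prod_e\xi_e(y_e(g))=\frac1\kappa\sum_{x\in G^{V(S)}}\
 \prod_{e=uv}\mu_e(x_u+x_v)\prod_{a\in X}(-1)^{x_a\cdot g_a},
\]
as one sees by summing over the state of one vertex and the increments along
the edges. Once $x$ is fixed on $W$, the remaining sum factors over the
components of $S-W$. It is then a product of functions of single coordinates
$g_a$, each bounded in terms of $n$ alone. So it is $C$ times a unit product
on the pendant edges, where $C$ depends only on $n$.
\end{proof}

\begin{prop}\label{prop:upper}
Fix any positive fidelities on the shared edges of $S$. There is an
$\varepsilon>0$ such that, whenever the discordant edges of $S$ have length at
most $\varepsilon$, the site pattern distribution of $S$ equals that of a
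mixture on $T$ with at most
\[
 \min\big\{41\,m^3\kappa^k,\ 9\,n^3\kappa^{\lfloor n/2\rfloor}\big\}
\]
classes. Every edge of every class is positive.
\end{prop}

\begin{proof}
Let $q_0$ be the product of the factors $\theta_e(y_e)$ over the shared edges.
It is a class in which the discordant edges $f_1,\dots,f_m$ of $T$ have length
zero. Fix a positive fidelity $\psi(y)=\sum_h\mu(h)(-1)^{h\cdot y}$, and put
$U_i=\prod_{j\le i}\psi(y_{f_j})$, with $U_0=1$.

We first write $q_0$ as a mixture that gives positive weight to $q_0U_m$, a
class with all edges positive. Let $J_i$ be the set of shared edges adjacent
to the cluster of $f_i$ on one side of $f_i$. Then $|J_i|\le m+1$ and
$y_{f_i}=\sum_{e\in J_i}y_e$. Hence
\[
 1-c\,\psi(y_{f_i})=\sum_{h\in G}\mu(h)
 \Big(1-c\prod_{e\in J_i}(-1)^{h\cdot y_e}\Big).
\]
Apply Lemma~\ref{lem:absorb} on $J_i$, leaving the other edges unchanged. For
a small $c>0$, which we now fix, each function
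$q_0U_{i-1}(1-c\,\psi(y_{f_i}))$ is a positive combination of at most
$\kappa(m+2)^2$ classes with positive shared edges. By telescoping,
\begin{equation}\label{eq:base}
 q_0=c^mq_0U_m+R,\qquad
 R=\sum_{i=1}^mc^{i-1}q_0U_{i-1}\big(1-c\,\psi(y_{f_i})\big).
\end{equation}
Thus $R$ is a positive combination of at most $m\kappa(m+2)^2$ such classes.

Now let the discordant edges $e_1,\dots,e_m$ of $S$ have fidelities
$\eta_1,\dots,\eta_m$ and lengths at most $\varepsilon$. Let $\phi$ be the
fidelity of a positive edge of length $\varepsilon$. The Fourier transform for
$S$ is $q^S=Vq_0H$, where
\[
 V=\prod_{i=1}^m\phi(y_{f_i}),\qquad
 H=\prod_{i=1}^m\eta_i(y_{e_i})\prod_{i=1}^m\phi(y_{f_i})^{-1}.
\]
If $z_1,\dots,z_{2m}$ are the factors of $H$, then
$H-1=\sum_l z_1\cdots z_{l-1}(z_l-1)$. Put
$\omega=e^{2m\varepsilon}(e^{2\varepsilon}-1)$. Each of these $2m$ terms is
$\omega$ times the product of two unit products, one on $\{e_1,\dots,e_m\}$
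and one on $\{f_1,\dots,f_m\}$.

Take $J$, $L$ and $C$ from Lemma~\ref{lem:transfer}, and put
$J'=J\cup\{f_1,\dots,f_m\}$ and $M=2mL$. The function $1/U_m$ is
$C'=(\min\psi)^{-m}$ times a unit product on $J'$. It follows that
\[
 H=1+CC'\omega\,U_m\sum_{l=1}^MZ_l
\]
for some unit products $Z_l$ on $J'$. Together with (\ref{eq:base}) this gives
\[
 q_0H=R+\frac{c^m}{M}\sum_{l=1}^Mq_0U_m\,(1+c'Z_l),
 \qquad c'=MCC'c^{-m}\omega.
\]
The class $q_0U_m$ does not depend on $\varepsilon$, and $c'\to0$ as
$\varepsilon\to0$. For small $\varepsilon$, Lemma~\ref{lem:absorb} on $J'$
therefore applies to every term of the sum. So $q_0H$ is a positive
combination of at most
\begin{equation}\label{eq:count}
 m\kappa(m+2)^2+2mL(|J'|+1)^2
\end{equation}
classes with positive shared edges. Multiplication by $V$ turns each of them
into a class with all edges positive, and turns $q_0H$ into $q^S$. Evaluating
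at the zero flow shows that the coefficients sum to one.

In case (i) of Lemma~\ref{lem:transfer} we have $|J'|\le3m$, so
(\ref{eq:count}) is at most $9m^3\kappa+32m^3\kappa^k\le41m^3\kappa^k$. In
case (ii) we have $m\le n-3$ and $|J'|\le2n-3$, so it is at most
$n^3\kappa+8n^3\kappa^{\lfloor n/2\rfloor}\le
9n^3\kappa^{\lfloor n/2\rfloor}$.
\end{proof}

\SBsubsection{Mixtures with too few classes to mimic}

Let $\chi$ color some of the taxa with two colors. Its parsimony score
$\ell_T(\chi)$ is the least number of edges with differently colored ends,
over all extensions of $\chi$ to the vertices of $T$. Put
\[
 \Delta=\max_\chi\big(\ell_S(\chi)-\ell_T(\chi)\big).
\]
The \emph{flattening} of a distribution along $\chi$ is the matrix of joint
probabilities of the patterns on the two color classes. We use the following
theorem, in the form given by Snyman et al.\ (2021, Theorem~1), who credit an
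equivalent result to Casanellas and Fern\'andez-S\'anchez (2011). Suppose that
a $\kappa$-state Markov process on a binary tree $S$ has a strictly positive
root distribution, and nonsingular transition matrices with positive entries.
Then its flattening along $\chi$ has rank $\kappa^{\ell_S(\chi)}$.

\begin{prop}\label{prop:exp}
We have $r(T,S)\ge\kappa^\Delta\ge\kappa^{k/44}$. The same bound holds, for
any $\kappa\ge2$, when the classes are arbitrary $\kappa$-state Markov
processes on $T$ and the process on $S$ satisfies the conditions just stated.
\end{prop}

\begin{proof}
Every Markov process on $T$ is a limit of processes satisfying those
conditions, so its flattening has rank at most $\kappa^{\ell_T(\chi)}$. Rank
is subadditive. If $r$ classes mimic $S$, then
$\kappa^{\ell_S(\chi)}\le r\kappa^{\ell_T(\chi)}$ for every $\chi$, and so
$r\ge\kappa^\Delta$. Lemma~\ref{lem:pars} below gives $\Delta\ge k/44$.
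\end{proof}

To obtain a bound in terms of $m$, call a set $Q$ of four taxa \emph{special}
if it has the following three properties: $S|Q=T|Q$; the central path of
$S[Q]$ is a single discordant edge; and the central path of $T[Q]$ is a single
edge.

\begin{lem}\label{lem:special}
There are at least $(m-8k)/16$ special quartets that are pairwise disjoint in
both trees.
\end{lem}

\begin{proof}
We first claim that if an agreement forest has $j+1$ blocks, and no block
contains a special quartet, then $m\le8j$. Call a vertex \emph{branching} if
it has degree three in the subtree spanned by some block. A block $Y$ supplies
at least $|Y|-2$ branching vertices in each tree. So at most $2j$ of the $n-2$
internal vertices of each tree are not branching.

It follows that at least $m-6j$ discordant edges of $S$ join two branching
vertices. Each of these is an internal edge of $S|Y=T|Y$ for some block $Y$,
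and so corresponds to a path in $T[Y]$. The interiors of these paths are
disjoint and consist of internal vertices that are not branching. Hence at
least $m-8j$ of the paths are single edges. For any such edge, one taxon of
$Y$ from each of the four adjacent branches gives a special quartet. This
proves the claim.

Now take an agreement forest with $k+1$ blocks, and consider the special
quartets that lie within blocks. Let $\nu$ be the largest number of them that
are pairwise disjoint in $S$. Such quartets are disjoint in $T$ too, by $(*)$
and the disjointness of the blocks. By Lemma~\ref{lem:pack}, at most $\nu$
vertices meet $S[Q]$ for all the quartets $Q$ under consideration. Delete
these vertices from the subtrees of $S$ spanned by the blocks. The taxa fall
into at most $k+1+2\nu$ smaller blocks. These form an agreement forest by
$(*)$, and none of them contains a special quartet. The claim gives
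$m\le8(k+2\nu)$.
\end{proof}

\begin{prop}\label{prop:lin}
Suppose that a mixture of $r$ classes on $T$ mimics a process on $S$ with
irreducible edges. Then $r\ge1+m/384$. If every rate on every discordant edge
of $S$ is at least $\tau>0$, then moreover
\[
 r\ge B^{m/384},\qquad\hbox{where } B=\frac{4}{3+e^{-2\tau}}>1.
\]
\end{prop}

\begin{proof}
We may assume that all weights are positive. Fix $y^*\in G\setminus\{0\}$, and
consider only flows with entries in $\{0,y^*\}$. Identify them with the
subsets of $X$ of even size. Write $\theta_e$ for the number $\theta_e(y^*)$,
which lies in $(0,1)$ on $S$ and in $(0,1]$ in each class.

Take the quartets of Lemma~\ref{lem:special}. The central edges $e$ in $S$ and
$f$ in $T$ of any one of them have different splits. So $y_e(g)\ne y_f(g)$ for
exactly half of our flows $g$. By averaging, there is a flow $g_0$ for which
$y_e(g_0)\neq y_f(g_0)$ holds for $s\ge(m-8k)/32$ of the quartets, say
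$Q_1,\dots,Q_s$. We will show that
\begin{equation}\label{eq:s}
 r\ge s+1,\qquad\hbox{and that } r\ge B^s
 \hbox{ under the hypothesis on the rates.}
\end{equation}
Both statements are trivial if $s=0$, so assume $s\ge1$.

If $Q_j$ has topology $ab|cd$, let $D_j=\{\emptyset,Q_j,\{a,c\},\{b,d\}\}$.
Consider the flows $g_0+h_1+\dots+h_s$ with $h_j\in D_j$. In either tree,
$h_j$ affects only the edges of the subtree spanned by $Q_j$, and these
subtrees are disjoint. So (\ref{eq:fourier}) is a product of positive
functions of the separate $h_j$. Divide the mixture identity by the transform
for $S$, and absorb the weights into the factors. We obtain
\begin{equation}\label{eq:one}
 1=\sum_{i=1}^r\prod_{j=1}^sv_{ij}(h_j),
\end{equation}
where each $v_{ij}$ is a positive function on $D_j$.

For $v=v_{ij}$, consider the ratio
\[
 \frac{v(\{a,c\})\,v(\{b,d\})}{v(\emptyset)\,v(Q_j)}.
\]
In either tree, the value $y$ of a non-central edge of the quartet's subtree
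is changed by one set in the numerator and by one in the denominator, so its
fidelity cancels. The value of the central edge is changed by both sets in the
numerator and by neither in the denominator. That edge contributes $\theta^2$
if its value at $g_0$ is zero, and $\theta^{-2}$ otherwise. By the choice of
$g_0$ these exponents are opposite in the two trees. Since $v$ comes from a
class divided by the transform for $S$, the ratio is
$(\theta_e\theta_f)^{\pm2}$. It follows that
\begin{equation}\label{eq:gap}
 \min v_{ij}\le\theta_e\max v_{ij},
\end{equation}
where $e$ is the central edge of $Q_j$ in $S$. In particular no $v_{ij}$ is
constant.

Suppose that $r\le s$. For each $j$ choose a linear functional $\Lambda_j$ on
$\mathbb R^{D_j}$ with $\Lambda_j(1)=1$, and with $\Lambda_j(v_{jj})=0$ if
$j\le r$. Applying $\Lambda_1\otimes\dots\otimes\Lambda_s$ to (\ref{eq:one})
gives $1=0$. Hence $r\ge s+1$.

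Under the hypothesis on the rates we have $\theta_e\le e^{-2\tau}$ in
(\ref{eq:gap}). The mean of $v_{ij}$ over the four elements of $D_j$ is then
at most $B^{-1}\max v_{ij}$. Each summand of (\ref{eq:one}) is at most one
everywhere, so its mean over $D_1\times\dots\times D_s$ is at most $B^{-s}$.
Hence $1\le rB^{-s}$, which completes the proof of (\ref{eq:s}).

Finally, Proposition~\ref{prop:exp} gives
\[
 m\le32s+8k\le32s+352\log_2r.
\]
Since $\log_2r\le r-1$, the first part of (\ref{eq:s}) yields $m\le384(r-1)$.
Since $1<B<2$, the second part yields $m\le384\log_Br$.
\end{proof}

\SBsubsection{Pairs of trees attaining the exponential rates}

A quartet $Q$ is \emph{conflicting} if $T|Q\ne S|Q$. We need the following
observation of Jones et al.\ (2020, proof of Lemma~3).
\begin{quote}
$(**)$ If $\nu$ conflicting quartets are pairwise disjoint in both trees, then
$\Delta\ge\nu$.
\end{quote}
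Indeed, choose one edge on the central path of each $T[Q]$, and color the
vertices of $T$ so that the color changes on exactly these edges. The
resulting coloring of $X$ has score at most $\nu$ on $T$. It needs two changes
within each $S[Q]$, so its score on $S$ is at least $2\nu$.

\begin{prop}\label{prop:sharp}
For every $k\ge1$ there are trees on $4k$ taxa, at TBR distance $k$, with
$r(T,S)=\kappa^k$. For every $n\ge4$ the bounds (\ref{eq:worst}) hold.
\end{prop}

\begin{proof}
Let $T$ be the caterpillar with taxa in the order
$a_1,b_1,c_1,d_1,\dots,a_k,b_k,c_k,d_k$. Obtain $S$ by exchanging each $b_i$
with $c_i$. Then $m=k$, and $\Delta\ge k$ by $(**)$. The TBR distance is at
least $\Delta$ (Fischer and Kelk, 2016) and at most $m$, so it equals $k$.
Proposition~\ref{prop:exp} gives $r(T,S)\ge\kappa^k$.

For the reverse inequality, first take the CFN model. The $i$th discordant
edge is adjacent to four shared edges, whose values $y_1,\dots,y_4$ sum to
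zero. Its own value is $y_1+y_2$ in $T$ and $y_1+y_3$ in $S$. These five edges
therefore contribute to (\ref{eq:fourier}) the transform of a quartet, with
topology $12|34$ in $T$ and $13|24$ in $S$. Matsen and Steel (2007,
Proposition~6) show that some $13|24$ quartet with positive lengths is a
mixture of two $12|34$ quartets with positive lengths. The $k$ sets of five
edges are disjoint. Using this identity on each of them and expanding the
product gives $2^k$ classes.

For K3P, run two independent copies of this example on the two coordinates of
$\mathbb Z_2^2$. This gives $4^k$ classes. Every edge has $\lambda(1,0)>0$,
$\lambda(0,1)>0$ and $\lambda(1,1)=0$, and so is irreducible.

The upper bound in (\ref{eq:worst}) is part of Proposition~\ref{prop:upper}.
For the lower bound, color $\lfloor n/2\rfloor$ taxa red and the others blue.
Let $T$ be a caterpillar that lists the red taxa first, and let $S$ be one in
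which the colors alternate. The score on $T$ is one. The tree $S$ has
$\lfloor n/2\rfloor$ disjoint paths from red taxa to blue taxa. So
$\Delta\ge\lfloor n/2\rfloor-1$, and Proposition~\ref{prop:exp} applies.
\end{proof}

\SBsubsection{Parsimony lemma}

Jones et al.\ (2020) bounded the TBR distance linearly in terms of parsimony
differences when any number of colors is allowed. Deen et al.\ (2022) treated
two colors with a logarithmic loss, using quartets subject to a disjointness
condition in only one tree. Proposition~\ref{prop:exp} needs a comparison of
the same kind with two colors and a prescribed sign, so we include a proof.

\begin{lem}\label{lem:pars}
$k\le44\Delta$.
\end{lem}

\begin{proof}
We use two estimates for random colorings.

(a) If $t\ge1$ sets of taxa are disjoint in $T$, and each set receives one
independent uniform color, then $\mathbb E\,\ell_T\le(t-1)/2$. To see this,
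enlarge their subtrees until they cover all vertices, and color each subtree
like its set. Each of the $t-1$ joining edges changes color with probability
$1/2$.

(b) If $j$ taxa receive independent uniform colors, then their expected score
on the subtree they span is at least $(j-1)/3$. (The exact distribution is
given by Steel, 1993.) For $j\ge2$, root the restricted tree on an edge and
run Fitch's algorithm. Record the state set of a vertex $v$ as $z_v=\pm1$ if
it is a single color, and as $z_v=0$ otherwise. If $v$ has children $u$ and
$w$, then $z_v=\operatorname{sign}(z_u+z_w)$, and a change is counted exactly
when $z_uz_w=-1$. The quantity $z_u^2+z_w^2-z_v^2-z_uz_w$ equals three in that
case and zero in all others. Summing over $v$ gives
$3\ell=j-z_{\rm root}^2-\sum_vz_uz_w$. Each product $z_uz_w$ has mean zero, by
independence and symmetry, and (b) follows.

Let $Q_1,\dots,Q_t$ be a largest family of conflicting quartets that are
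pairwise disjoint in $T$. Since $T\neq S$, we have $t\ge1$. By $(**)$, at most
$\Delta$ of them are pairwise disjoint in $S$. Lemma~\ref{lem:pack} therefore
cuts $S$ into at most $2\Delta+1$ components, in such a way that each $Q_i$
has two taxa in different components. Give these two taxa a common uniform
color, independently for each $i$, and leave all other taxa uncolored. Within
any one component the colors are independent. The score on $S$ is at least the
sum of the scores on the components, so (a) and (b) give
\[
 \Delta\ge\frac{2t-(2\Delta+1)}{3}-\frac{t-1}{2}.
\]
Hence $t\le10\Delta$.

Next apply Lemma~\ref{lem:pack} in $T$ to all conflicting quartets. It divides
$X$ into at most $2t+1$ parts that are disjoint in $T$ and contain no
conflicting quartet. Binary trees are determined by their quartets, so $T$ and
$S$ agree on each part. Let $\nu$ be the largest number of vertex-disjoint
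paths in $S$ that join taxa in different parts. Give each part an independent
uniform color. The ends of each path differ in color with probability $1/2$,
so (a) gives $\Delta\ge\nu/2-t$. Hence $\nu\le22\Delta$.

A last application of Lemma~\ref{lem:pack}, to all paths in $S$ between taxa
in different parts, divides $X$ into at most $2\nu+1$ blocks. These are
disjoint in $S$, and each lies within one part. By $(*)$ and the disjointness
of the parts they are also disjoint in $T$, so they form an agreement forest.
Therefore $k\le2\nu\le44\Delta$.
\end{proof}

\end{document}
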